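# On the Gap of Gumbel-Sinkhorn Beyond TopK: A Fourth-Root Lower Bound via Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gumbel-Sinkhorn-TopK transports $m$ items to two destinations, and its expected distance to a discrete solution is bounded linearly in the temperature $\tau$. We study how far such a guarantee extends to $r$ destinations, with independent Gumbel noise of scale $\sigma$ on every entry. For tied scores and equal capacities, we show that the expected Frobenius gap has order $r^{1/4}m\tau/\sigma$ as long as this quantity is below an absolute constant, and we compute its leading coefficient exactly. For $n\times n$ permutations the order is $n^{5/4}\tau/\sigma$. We prove a matching upper bound when the score range is at most a fixed multiple of $\sigma$, and for arbitrary scores when $m\ge r^{9/2}$. In the remaining cases our upper bound has $r^{1/2}$ in place of $r^{1/4}$. The proofs identify the nearly tied exchange cycles with paths in random spanning trees.

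## 1 Introduction

This paper asks how close a Gumbel-Sinkhorn sample is to a discrete solution. Given $m$ items and $r\ge2$ destinations with positive integer capacities $k_1+\dots+k_r=m$, consider

$$
\mathbf T^\tau=\arg\max_{\mathbf T\ge0}\ \langle \mathbf X,\mathbf T\rangle-\tau\sum_{i,a}T_{ia}\log T_{ia}
\qquad s.t.\quad \mathbf T\mathbf 1=\mathbf 1,\ \ \mathbf T^\top\mathbf 1=\mathbf k. \tag{1}
$$

Here $\mathbf X=\mathbf S+\sigma\mathbf G$, where $\mathbf S\in\mathbb R^{m\times r}$ is a fixed score matrix and $\mathbf G$ has independent standard Gumbel entries. For $\tau>0$, $\mathbf T^\tau$ is the converged Sinkhorn output. The plan $\mathbf T^0$ is almost surely unique and binary. We write

$$
\mathrm{Gap}=\mathbb E\|\mathbf T^\tau-\mathbf T^0\|_F,\qquad K=m\tau/\sigma .
$$

One-shot solvers evaluate a combinatorial objective on the soft plan, so they need this gap to be small. The Gumbel-Sinkhorn-TopK paper [GS-TopK] observes that the deterministic bound of Xie et al. (2020) fails at tied scores. Its Lemma 2 uses noise to obtain a bound that is linear in $\tau$ even at ties. That lemma treats two destinations, with one Gumbel variable per item. The paper also notes that a comparable analysis is missing for the permutation layer of Mena et al. (2018), which is the case $m=r$ of Eq. (1).

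With two destinations, a near tie exchanges two items. With more destinations, it can move items around a long cycle, and all of these items become fractional together. We quantify this effect as follows.

**1)** At tied scores we compute the leading term of the gap for every $m$, $r$ and $\mathbf k$, with an explicit error bound. For equal capacities it has order $r^{1/4}K$. Any extension of Lemma 2 of [GS-TopK] to Eq. (1) must therefore lose the factor $r^{1/4}$.

**2)** On the same instances, as $\tau\to0$, no other $1/\tau$-Lipschitz relaxation of $\mathbf X\mapsto\mathbf T^0$ improves on Sinkhorn by more than a constant factor.

**3)** We prove $\mathrm{Gap}=O(r^{1/4}K)$ at all temperatures if the score range is $O(\sigma)$, or if $m\ge r^{9/2}$. Without either assumption we prove $O(r^{1/2}K)$.

## 2 Related Work

### 2.1 Sinkhorn Layers and Entropic Penalties

**Gumbel-Sinkhorn.** Mena et al. (2018) prove that $\mathbf T^\tau\to\mathbf T^0$ almost surely for permutations, without a rate. The quantitative bounds of [GS-TopK] and Wang et al. (2023) concern TopK.

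**Entropic linear programming.** For a fixed cost matrix, convergence is exponentially fast (Cominetti & San Martín, 1994). Weed (2018) gives explicit bounds in terms of the difference between the best and second-best vertex values. He leaves open a finer analysis based on the structure of near-optimal transports, even for i.i.d. costs. We give such an analysis for Gumbel noise at low temperature. We know of no earlier result that determines the dependence of the expected gap on $r$.

### 2.2 Random Assignment and Random Trees

**Assignment.** The cycle contraction below is the max-balancing procedure of Schneider & Schneider (1991). Mordant (2026) changes variables to a rooted shortest-path dual, obtaining a directed-tree factor, in his central limit theorem for uniform costs. Our Lemma 2 makes a change of variables of this kind at every contraction stage. The cycle length $\sqrt n$ that we find is consistent with the non-rigorous cubic law of Aldous & Percus (2003) for near-optimal matchings.

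**Trees.** We use the correspondence between random trees and loop-erased walks (Wilson, 1996) and their link with the birthday problem (Camarri & Pitman, 2000). The spanning-tree estimate inside Lemma 6 adapts the idea behind Lawler's third-moment bound for loop-erased walk (Lawler, 1991; 1999). We prove the form we need and claim no novelty for that estimate.

## 3 The Gap with $r$ Destinations

Dividing $\mathbf X$ and $\tau$ by $\sigma$ leaves both plans unchanged, so the lemmas and proofs take $\sigma=1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\|\cdot\|_1$ is the entrywise norm.

### 3.1 Preliminary: Cycle Contraction

Let $\pi(i)$ be the destination of item $i$ in $\mathbf T^0$. Form a directed multigraph on the destinations, with an edge $e=(i,b)$ from $\pi(i)$ to each $b\ne\pi(i)$. For a potential $u\in\mathbb R^r$, taken modulo constants, define the *slack*

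$$
\delta_e(u)=X_{i\pi(i)}+u_{\pi(i)}-X_{ib}-u_b .
$$

The *cost* of $e$ is $\delta_e(0)$. Since $\pi$ is the unique optimum, every directed cycle has positive cost.

Initially each destination is a *cluster*, all edges are *unused*, and all potentials are *admissible*. Throughout, any two admissible potentials differ by a constant on each cluster. Stage $j$ proceeds as follows.

1. In the multigraph of unused edges on the clusters, loops included, take the simple cycle $\mathcal C_j$ of least mean slack. This mean is the same for all admissible potentials. Call it $t_j$, and let $\ell_j$ be the number of edges of $\mathcal C_j$.
2. Keep only the admissible potentials that give every edge of $\mathcal C_j$ slack $t_j$. Merge the clusters on $\mathcal C_j$ and mark its edges as used.

Subtracting $t_j$ from all unused slacks leaves no negative cycle. Shortest-path distances therefore give an admissible potential with all unused slacks at least $t_j$, and equality must hold on $\mathcal C_j$. Hence $0=t_0<t_1<t_2<\cdots$ almost surely.

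The process ends when every edge is used, and we set $t_j=\infty$ thereafter. The final potential $u^*$ has slack $t_j$ on each edge of $\mathcal C_j$. Counting clusters gives

$$
\ell_j\le r,\qquad \sum_j(\ell_j-1)=r-1. \tag{2}
$$

An *$o$-tree* in a directed multigraph chooses one outgoing edge at each vertex other than $o$, without forming a cycle. For positive weights $q$, let $\mathsf E_{q,o}$ denote expectation over the $o$-tree $A$ drawn with probability proportional to $\prod_{e\in A}q_e$. Let $d(b)$ be the number of edges on its path from $b$ to $o$.

### 3.2 From the Gap to Random Trees

**Lemma 1 (Gap in Terms of Cycles).** *We have*

$$
\|\mathbf T^\tau-\mathbf T^0\|_F^2\le2\sum_{j\ge1}\ell_je^{-t_j/\tau}, \tag{3}
$$

$$
\left|\,\|\mathbf T^\tau-\mathbf T^0\|_F-\frac{\sqrt{2\ell_1}}{1+e^{t_1/\tau}}\right|^2\le2\sum_{j\ge2}\ell_je^{-t_j/\tau}. \tag{4}
$$

*Proof sketch:* Evaluate the dual of Eq. (1) at $u^*$ and use strong concavity. See Appendix A.1. $\square$

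Let the *history* $\mathcal H_j$ consist of $\pi$, the cycles $\mathcal C_1,\dots,\mathcal C_{j-1}$, and the costs of their edges. Fix $t>t_{j-1}$. Let $n_i$ be the number of used edges of item $i$ before stage $j$. Put $y_e=t_{j'}$ for $e\in\mathcal C_{j'}$ with $j'<j$, and $y_e=t$ for unused $e$. Define

$$
p_{ia}(u)=\frac{e^{S_{ia}+u_a}}{\sum_be^{S_{ib}+u_b}},\qquad
\beta_i(u)=p_{i\pi(i)}(u)+\sum_{b\ne\pi(i)}p_{ib}(u)e^{y_{ib}},
$$

and give each unused edge $(i,b)$ the weight

$$
q_{ib}(u)=(1+n_i)\,e^t\,p_{ib}(u)/\beta_i(u). \tag{5}
$$

Note that $1\le\beta_i\le e^t$, and that the weights of item $i$ sum to at most $1+n_i$.

On the event $t_j>t$, fix a cluster $o$, subtract $t$ from all unused slacks, and take shortest paths to $o$. Almost surely this gives the unique admissible potential $u^o$ under which all unused slacks are at least $t$ and those equal to $t$ form an $o$-tree. Write $q^o=q(u^o)$.

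**Lemma 2 (Law of the Next Cycle).** *For every $\phi\ge0$ and almost every $t>t_{j-1}$,*

$$
\mathbb E[\phi(\ell_j);\,t_j\in dt\mid\mathcal H_j]
=\mathbb E\Big[\mathbf 1_{t_j>t}\sum_o\sum_{f}q^o_f\,\mathsf E_{q^o,o}\,\phi\big(1+d(f^+)\big)\,\Big|\,\mathcal H_j\Big]dt. \tag{6}
$$

*Here $f$ ranges over the unused edges starting in cluster $o$, and $f^+$ is the cluster where $f$ ends.*

*Proof sketch:* Requiring one more edge to have slack exactly $t$ multiplies the Gumbel density by its weight in Eq. (5). See Appendix A.2. $\square$

**Lemma 3 (Few Cheap Cycles).** *If $\tau\le1/4$, then*

$$
\mathbb E\sum_{j\ge1}e^{-t_j/(2\tau)}\le8K,\qquad \mathbb E\sum_{j\ge2}e^{-t_j/(2\tau)}\le32K^2 .
$$

*Proof sketch:* By Lemma 2, the hazard rate of $t_j$ is at most $m+r+j-2$. See Appendix A.3. $\square$

### 3.3 The Lower Bound

Consider a Pólya urn that starts with $k_a$ balls of color $a$. Each drawn ball is returned together with one more of its color. Let $R$ be the number of draws strictly before the first repeated color, and put

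$$
\Lambda(\mathbf k)=\mathbb E\big[\sqrt{2R}\,\mathbf 1_{R\ge2}\big].
$$

**Lemma 4 (First Cycle at Tied Scores).** *Let $\mathbf S=0$ and $2\le\ell\le r$. The measure $\mathbb P(\ell_1=\ell,\ t_1\in dt)$ has a density $\nu_\ell(t)$ satisfying*

$$
e^{-mt}\le\frac{\nu_\ell(t)}{m\,\mathbb P(R=\ell)}\le e^{mt}\qquad(t\ge0).
$$

*Proof sketch:* At $t=0$, the integral over potentials is a Dirichlet integral. See Appendix A.4. $\square$

**Theorem 1.** *Let $\mathbf S=0$ and $K\le1/2$. For all capacities,*

$$
\big|\,\mathrm{Gap}-(\log2)\,\Lambda(\mathbf k)\,K\,\big|\le50\sqrt r\,K^2. \tag{7}
$$

*For equal capacities, $\Lambda(\mathbf k)\asymp r^{1/4}$. In that case there is an absolute $c>0$ such that*

$$
\mathrm{Gap}\asymp r^{1/4}K\qquad\text{whenever } r^{1/4}K\le c.
$$

*For $n\times n$ permutations, if $n\to\infty$ and $n^{5/4}\tau/\sigma\to0$, then*

$$
\mathrm{Gap}=(1+o(1))\,\sqrt2\,\Gamma(5/4)\,(\log2)\;n^{5/4}\tau/\sigma .
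$$

*Proof:* Since $m\ge2$, we have $\tau\le1/4$. By Eqs. (2), (4) and Lemma 3, the gap is within $32\sqrt{2r}K^2$ of

$$
\sum_{\ell\ge2}\sqrt{2\ell}\int_0^\infty\frac{\nu_\ell(t)}{1+e^{t/\tau}}\,dt .
$$

Replacing $\nu_\ell(t)$ by $m\mathbb P(R=\ell)$ gives $(\log2)\Lambda(\mathbf k)K$. By Lemma 4, the replacement changes the value by at most

$$
\sqrt{2r}\,m\int_0^\infty(e^{mt}-1)e^{-t/\tau}dt=\sqrt{2r}\,\frac{K^2}{1-K}\le2\sqrt{2r}K^2.
$$

This proves Eq. (7), because $34\sqrt2<50$.

For equal capacities $k=m/r$ and $\ell\le r$,

$$
\mathbb P(R\ge\ell)=\prod_{j=1}^{\ell-1}\frac{m-jk}{m+j}.
$$

The $j$-th factor lies between $1-2j/r$ and $1-j/r$, so

$$
1-\ell(\ell-1)/r\le\mathbb P(R\ge\ell)\le e^{-\ell(\ell-1)/(2r)}.
$$

Together with $\mathbb P(R\ge2)\ge1/3$, this gives $\Lambda(\mathbf k)\asymp r^{1/4}$. For $k=1$, the product gives $\mathbb P(R\ge x\sqrt n)\to e^{-x^2}$. Dominated convergence then yields $\Lambda(\mathbf k)\sim\sqrt2\,\Gamma(5/4)\,n^{1/4}$. $\square$

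The objective of Eq. (1) is $\tau$-strongly concave, so the map $\mathbf X\mapsto\mathbf T^\tau$ is $1/\tau$-Lipschitz. The lower bound persists for every relaxation with this smoothness.

**Proposition 1.** *Let $\mathbf S=0$, and fix $\mathbf k$ and $\sigma$. For each $\tau>0$, let $M_\tau:\mathbb R^{m\times r}\to\mathbb R^{m\times r}$ be $1/\tau$-Lipschitz in Frobenius norm. Then*

$$
\liminf_{\tau\to0}K^{-1}\,\mathbb E\|M_\tau(\mathbf X)-\mathbf T^0\|_F\ge\Lambda(\mathbf k)/4 .
$$

*Proof sketch:* Compare mirror points on the two sides of a tie. See Appendix A.5. $\square$

### 3.4 Upper Bounds

We bound the path lengths in Eq. (6) in two situations. In the next two lemmas, weights are indexed by ordered pairs of distinct vertices among $n\ge2$ vertices.

**Lemma 5 (Comparable Rows).** *Suppose that $\lambda^{-1}w_a\mu_b\le q_{ab}\le\lambda w_a\mu_b$, where $w$ is positive and $\mu$ is a positive probability vector. Then $\mathsf E_{q,o}\sqrt{1+d(b)}\le3\lambda^3n^{1/4}$ for all $o,b$.*

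*Proof sketch:* Each step of the path is comparable to a step of the birthday process for $\mu$. See Appendix A.6. $\square$

Write $F_o(q)=\sum_{b\ne o}q_{ob}\,\mathsf E_{q,o}\sqrt{1+d(b)}$.

**Lemma 6 (Nearly Symmetric Weights).** *For positive symmetric weights $h$ and arbitrary positive weights $q^1,\dots,q^n$,*

$$
\sum_oF_o(q^o)\lesssim n^{1/4}\|h\|_1+n^{3/2}\max_o\|q^o-h\|_1 .
$$

*Proof sketch:* An energy argument handles $h$, and a coupling transfers the bound to $q^o$. See Appendix A.7. $\square$

**Lemma 7 (Symmetry from Many Items).** *Put $Q_{ab}(v)=\sum_{i:\pi(i)=a}p_{ib}(v)$. There is a random variable $Z$ with $\mathbb EZ\lesssim\sqrt{m(r^2+r\log m)}$ such that the following holds almost surely. Some symmetric matrix $h$, with positive entries summing to $m$, satisfies $\|Q(v)-h\|_1\le3Z$ for every potential $v$ whose slacks are all positive.*

*Proof sketch:* Apply a law of large numbers uniformly over pairs of potentials. See Appendix A.8. $\square$

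**Theorem 2.** *For all capacities and all $\tau,\sigma>0$:*

*(a) For arbitrary scores, $\mathrm{Gap}\lesssim r^{1/2}K$.*

*(b) If all scores lie in an interval of length $B\sigma$, then $\mathrm{Gap}\lesssim e^{3B}r^{1/4}K$.*

*(c) If $m\ge r^{9/2}$, then $\mathrm{Gap}\lesssim r^{1/4}K$ for arbitrary scores.*

*Proof:* If $\tau>1/4$, then $\mathrm{Gap}\le\sqrt{2m}\le4K$. Assume $\tau\le1/4$. Eq. (3) gives

$$
\mathrm{Gap}\le\mathbb E\sum_j\sqrt{2\ell_j}\,e^{-t_j/(2\tau)}. \tag{8}
$$

Part (a) follows from Eq. (2) and Lemma 3.

For (b) and (c), merge parallel edges between distinct clusters by adding their weights. This preserves the law of $d$. All edges between distinct clusters are unused.

For (b), let $\mu_b\propto e^{u_b}$ be a probability vector. Then $e^{-B}\mu_b\le p_{ib}(u)\le e^B\mu_b$. After summing $\mu$ over clusters, the merged weights satisfy Lemma 5 with $\lambda=e^B$. Thus the right side of Eq. (6) for $\phi(\ell)=\sqrt\ell$ is at most $3e^{3B}r^{1/4}$ times its value for $\phi=1$. Eq. (8) and Lemma 3 give (b).

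For (c), suppose first that $K\ge r^{1/4}$. Eqs. (2), (3) and Lemma 3 give $\mathrm{Gap}\le\sqrt{2(r+8K)}\lesssim r^{1/4}K$.

Now let $K<r^{1/4}$, and put $J_t=\#\{j\ge1:t_j\le t\}$. For $t_{j-1}<t<t_j$, Eq. (2) gives $\sum_in_i\le r+J_t$. Loops therefore contribute at most $m+r+J_t$ to the double sum in Eq. (6) with $\phi(\ell)=\sqrt\ell$.

By Eq. (5), $q_{ib}\ge p_{ib}$, and the excess summed over the unused edges of item $i$ is at most $e^t-1+n_i$. Take $h$ from Lemma 7 and sum its entries between distinct clusters to obtain $\bar h$. Every $u^o$ has positive slacks, so

$$
\|q^o-\bar h\|_1\le3Z+m(e^t-1)+r+J_t .
$$

Insert Lemma 6 into Eq. (6) and sum over $j$. For each $t$, at most one $j$ has $t_{j-1}<t<t_j$. Eq. (8) becomes

$$
\begin{aligned}
\mathrm{Gap}&\lesssim\int_0^\infty e^{-t/(2\tau)}\Big[mr^{1/4}+r^{3/2}\big(\mathbb EZ+r+m(e^t-1)+\mathbb EJ_t\big)\Big]dt\\
&\lesssim\tau\Big[mr^{1/4}+r^{3/2}(\mathbb EZ+r+K)\Big].
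\end{aligned}
$$

The second line uses $\int_0^\infty e^{-t/(2\tau)}J_t\,dt=2\tau\sum_je^{-t_j/(2\tau)}$ and Lemma 3. Finally, for $m\ge r^{9/2}$,

$$
r^{3/2}(\mathbb EZ+r+K)\lesssim r^{5/2}\sqrt m+r^2\sqrt{m\log m}\lesssim mr^{1/4}.\qquad\square
$$

**Remarks.** Take equal capacities and $r^{1/4}K\le c$. Theorems 1 and 2 show that the worst-case gap has order $r^{1/4}K$ in both regimes (b), with $B$ fixed, and (c). Scores in $[0,1]$, as produced by the sigmoid in [GS-TopK], fall under (b) with $B=1/\sigma$.

## 4 Discussion

At tied scores and equal capacities, a cycle of mean slack about $\tau$ appears with probability of order $K$. It typically moves about $\sqrt r$ items and so has Frobenius size $r^{1/4}$. For permutations, the expected gap therefore reaches a constant already at $\tau\asymp\sigma n^{-5/4}$.

We have not determined the worst case over unrestricted scores when $m<r^{9/2}$. For permutations at low temperature, our bounds place it between the orders $n^{5/4}\tau/\sigma$ and $n^{3/2}\tau/\sigma$. All results concern the converged Sinkhorn plan and do not include the error from truncating the iterations.

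# A Proof of Theorems

We use three standard facts (Wilson, 1996; Lawler, 1991; Lyons & Peres, 2016).

- **(F1)** In a random $o$-tree with weights $q$, the path from $b$ to $o$ is distributed as the loop erasure of the Markov chain with jump rates $q$, started at $b$ and stopped at $o$.
- **(F2)** Given that this path starts with $v_0,\dots,v_j\ne o$, its next vertex is $b$ with probability proportional to $q_{v_jb}f_j(b)$. Here $f_j(b)$ is the probability that the chain from $b$ reaches $o$ before $\{v_0,\dots,v_j\}$.
- **(F3)** For symmetric weights, an edge belongs to the random spanning tree with probability equal to its weight times its effective resistance. Adding edges cannot increase effective resistances.

### A.1 Proof of Lemma 1

Define

$$
\Phi(\mathbf T)=\frac{\langle\mathbf X,\mathbf T-\mathbf T^0\rangle}{\tau}-\sum_{i,a}T_{ia}\log T_{ia},\qquad
\Psi(u)=\sum_i\log\Big(1+\sum_{b\ne\pi(i)}e^{-\delta_{ib}(u)/\tau}\Big).
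$$

For feasible $\mathbf T$ and every $u$, we have $\langle\mathbf X,\mathbf T-\mathbf T^0\rangle=-\sum_e\delta_e(u)T_e$. Maximizing row by row gives $\Phi(\mathbf T)\le\Psi(u)$. Equality holds at $\mathbf T^\tau$ and its Lagrange multiplier $u$, for which $T^\tau_{ia}\propto e^{(X_{ia}+u_a)/\tau}$ in each row. Consequently

$$
\tfrac12\|\mathbf T^\tau-\mathbf T^0\|_1=\sum_i(1-T^\tau_{i\pi(i)})\le-\sum_i\log T^\tau_{i\pi(i)}=\Phi(\mathbf T^\tau)\le\Psi(u^*)\le\sum_j\ell_j\log(1+e^{-t_j/\tau}).
$$

The entries of $\mathbf T^\tau-\mathbf T^0$ lie in $[-1,1]$, so Eq. (3) follows.

Obtain $\hat{\mathbf T}$ from $\mathbf T^0$ by moving mass $\theta=1/(1+e^{t_1/\tau})$ along every edge of $\mathcal C_1$. This plan is feasible, and

$$
\|\hat{\mathbf T}-\mathbf T^0\|_F=\sqrt{2\ell_1}\,\theta,\qquad \Phi(\hat{\mathbf T})=\ell_1\log(1+e^{-t_1/\tau}).
$$

Since $\Phi$ is $1$-strongly concave,

$$
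\tfrac12\|\mathbf T^\tau-\hat{\mathbf T}\|_F^2\le\Phi(\mathbf T^\tau)-\Phi(\hat{\mathbf T})\le\sum_{j\ge2}\ell_je^{-t_j/\tau}.
$$

The triangle inequality gives Eq. (4). $\square$

### A.2 Proof of Lemma 2

Fix a feasible assignment $\pi$ and a potential $u$, and define slacks relative to them. The Gumbel-max formula gives

$$
\mathbb P\big(\delta_{ib}(u)>y_{ib}\text{ for all }b\ne\pi(i)\big)=p_{i\pi(i)}/\beta_i .
$$

Differentiate in the coordinates $b$ of a set $U$. The density for these slacks to equal $y_{ib}$, while the others exceed $y_{ib}$, is

$$
|U|!\;p_{i\pi(i)}\prod_{b\in U}\big(p_{ib}e^{y_{ib}}\big)\Big/\beta_i^{|U|+1}. \tag{9}
$$

Fix a possible history $\mathcal H_j$ and $t>t_{j-1}$. For admissible $u$, let $\rho(u)$ be the product of Eq. (9) over the items, with $U$ given by the used edges of each item. Adding one unused edge $e$ to such a set multiplies Eq. (9) by $q_e(u)$.

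Suppose that an admissible $u$ gives all unused edges slack at least $t$. Then all slacks are positive, so $\pi$ is optimal. At each earlier stage $j'$, the edges of $\mathcal C_{j'}$ have smaller slack than all other remaining edges. The prescribed history therefore occurs automatically and imposes no further constraint. In both computations below, additional ties have probability zero.

**Before the next cycle.** Fix $o$. The event $t_j>t$ is partitioned according to the $o$-tree $A$ of slack-$t$ edges under $u^o$. Parametrize admissible potentials by one additive constant for each cluster other than $o$. The map from these constants to the costs on $A$ has Jacobian of absolute value $1$. The edges of $A$ start in distinct clusters, so they belong to distinct items. Hence the joint density of the history, $A$ and $u^o$, on $t_j>t$, is

$$
\rho(u)\prod_{e\in A}q_e(u). \tag{10}
$$

In particular, given the history and $u^o$, the tree $A$ is the random $o$-tree with weights $q^o$.

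**At the next cycle.** Suppose that $t_j=t$ and $o$ lies on $\mathcal C_j$. Take shortest paths to $o$ as before. The unused edges of slack $t$ now form an $o$-tree $A$ together with the edge $f$ of $\mathcal C_j$ that starts in $o$. Conversely, every such configuration has $t_j=t$ and $\ell_j=1+d(f^+)$.

Change variables from the costs on $A\cup\{f\}$ to $(u,t)$. Replace the cost of $f$ by the total cost of $\mathcal C_j$, which equals $\ell_jt$ plus a constant determined by the history. This shows that the Jacobian has absolute value $\ell_j$. The joint density is therefore

$$
\ell_j\,q_f(u)\,\rho(u)\prod_{e\in A}q_e(u). \tag{11}
$$

Each outcome is counted once for each of the $\ell_j$ clusters $o$ on its cycle. Multiply Eq. (11) by $\phi(\ell_j)/\ell_j$, sum over $o,A,f$, and integrate over $u$. Comparison with Eq. (10) gives Eq. (6). $\square$

### A.3 Proof of Lemma 3

Take $\phi=1$ in Eq. (6). Each item belongs to one cluster, so the double sum is at most $\sum_i(1+n_i)$. By Eq. (2), this is at most $a_j:=m+r+j-2$. Given $\mathcal H_j$, the increment $t_j-t_{j-1}$ thus stochastically dominates an exponential variable of rate $a_j$. With $\alpha=1/(2\tau)\ge2$,

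$$
\mathbb Ee^{-\alpha t_j}\le P_j:=\prod_{i=1}^j\frac{a_i}{a_i+\alpha}.
$$

Since $a_{j+1}=a_j+1$, we have $(\alpha-1)P_j=a_jP_{j-1}-a_{j+1}P_j$. Telescoping gives

$$
\sum_{j\ge1}P_j\le\frac{a_1}{\alpha-1},\qquad\sum_{j\ge2}P_j\le\frac{a_1a_2}{\alpha(\alpha-1)}.
$$

Now use $a_1,a_2\le2m$ and $\alpha-1\ge1/(4\tau)$. $\square$

### A.4 Proof of Lemma 4

For $j=1$, Eq. (11) gives

$$
\nu_\ell(t)=\sum_{\pi,o}\ \sum_{A,f:\,1+d(f^+)=\ell}\ \int\prod_i\frac{p_{i\pi(i)}}{\beta_i}\prod_{(i,b)\in A\cup\{f\}}\frac{e^tp_{ib}}{\beta_i}\,du. \tag{12}
$$

Relative to $t=0$, each item contributes a factor $\beta_i^{-1}$ or $e^t\beta_i^{-2}$. Both lie in $[e^{-t},e^t]$, so it remains to show that $\nu_\ell(0)=m\mathbb P(R=\ell)$.

Since $\mathbf S=0$, the vector $p_{ia}=p_a$ does not depend on $i$. There are $m!/\prod_ak_a!$ assignments, each of weight $\prod_ap_a^{k_a}$. There are $\prod_ak_a$ ways to choose the item that carries the outgoing edge of each destination.

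Next choose the ordered cycle $(a_1=o,a_2,\dots,a_\ell)$, with vertex set $U$. Its edges have weight $\prod_{a\in U}p_a$. The remaining edges form a forest rooted at $U$. By the matrix-tree theorem, these forests have total weight

$$
\det(I-\mathbf 1p^\top)_{U^c}=\sum_{a\in U}p_a .
$$

Finally, $du=dp_1\cdots dp_{r-1}/\prod_ap_a$. Collecting the factors gives $m$ times a Dirichlet expectation:

$$
\nu_\ell(0)=m\;\mathbb E_{p\sim\mathrm{Dir}(\mathbf k)}\sum_{a_1,\dots,a_\ell\text{ distinct}}p_{a_1}\cdots p_{a_\ell}\,(p_{a_1}+\dots+p_{a_\ell}).
$$

The sum is the probability that independent draws from $p$ first repeat at draw $\ell+1$. Mixing over $\mathrm{Dir}(\mathbf k)$ produces exactly the Pólya urn. $\square$

### A.5 Proof of Proposition 1

The optimal plan is constant on the interiors of finitely many polyhedral cones. Consider a common facet of two cones whose plans differ by a cycle of length $\ell$. The two plans are at distance $N=\sqrt{2\ell}$. Let $I_\ell$ be the integral of the density of $\mathbf X$ over all such facets.

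On either side of a facet, the mean cost of the corresponding cycle is a linear function with gradient norm $N/\ell$. Eq. (12) at $t=0$ integrates over these facets, once from each side. The coarea formula gives $\nu_\ell(0)=2I_\ell\,\ell/N=NI_\ell$.

Take two mirror points at small normal distance $y$ from a relative interior point of a facet. Their images under $M_\tau$ differ by at most $2y/\tau$. Their two errors therefore sum to at least $N-2y/\tau$, and integration over $0<y<N\tau/2$ gives $N^2\tau/4$.

Restrict to compact subsets of the relative interiors of the facets. For small $\tau$, their normal neighborhoods are disjoint and lie in the two adjacent cones. The density of $\mathbf X$ is continuous. Letting $\tau\to0$ and then exhausting the facets, we obtain

$$
\liminf_{\tau\to0}\tau^{-1}\mathbb E\|M_\tau(\mathbf X)-\mathbf T^0\|_F\ge\tfrac14\sum_{\ell\ge2}\sqrt{2\ell}\,\nu_\ell(0)=\tfrac m4\Lambda(\mathbf k).\qquad\square
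$$

### A.6 Proof of Lemma 5

The case $b=o$ is trivial. Otherwise write the path as $b=v_0,v_1,\dots,v_N,o$. Condition on its initial segment up to $v_j\ne o$, and put $U=\{v_0,\dots,v_j,o\}$.

For $a\notin U$, the probability $f_j(a)$ in (F2) is an average of the ratios $q_{xo}/\sum_{y\in U}q_{xy}$ over $x\notin U$. It is thus within a factor $\lambda^2$ of $\mu_o/\mu(U)$. After a common rescaling, the weights in (F2) are within a factor $\lambda^3$ of $\mu_a$ for $a\notin U$, and of $\mu(U)$ for $o$. These reference weights sum to one, so

$$
\mathbb P(\text{next vertex is }a)\le\lambda^6\mu_a,\qquad
\mathbb P(\text{next vertex is }o)\ge\lambda^{-6}\mu(U).
$$

Sum over the steps, using that the path enters $o$ exactly once:

$$
\mathsf E\sum_{j=1}^N\mu_{v_j}^{-1}\le\lambda^6n\,\mathsf E(N+1),\qquad
\mathsf E\sum_{j=1}^N(N+1-j)\mu_{v_j}\le\lambda^6 .
$$

Jensen's inequality and Cauchy–Schwarz give

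$$
\tfrac23(\mathsf EN)^{3/2}\le\mathsf E\sum_{j=1}^N\sqrt{N+1-j}\le\lambda^6\sqrt{n\,\mathsf E(N+1)} .
$$

Hence $\mathsf EN\le3\lambda^6\sqrt n$. Since $1+d(b)=N+2$, another use of Jensen's inequality finishes the proof. $\square$

### A.7 Proof of Lemma 6

**Step 1: paths to an added vertex.** By homogeneity, assume $\|h\|_1=n$, and put $h_a=\sum_bh_{ab}$. Fix $y\ge2$, and set $\varepsilon=2/y$ and $L=(ny)^{1/3}$. Join every vertex $a$ to a new vertex $\partial$ by an edge of weight $\kappa_a>0$, where

$$
\kappa_a^2=\varepsilon^2(h_a+\kappa_a).
$$

Then $\kappa_a\le\varepsilon\sqrt{h_a}+\varepsilon^2$, so $\sum_a\kappa_a\le2\varepsilon n$.

Let $\mathcal T'$ be the random spanning tree of the enlarged network. Let $N_v$ count the original edges on its path $v=v_0,v_1,\dots,\partial$. By (F2), the conditional probability of stepping from $v_j$ to $\partial$ is

$$
z_j=\kappa_{v_j}/I_j,\qquad I_j=\kappa_{v_j}+\sum_bh_{v_jb}f_j(b).
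$$

The harmonic function $f_j$ minimizes the Dirichlet energy among functions equal to $1$ at $\partial$ and $0$ on $\{v_0,\dots,v_j\}$. Call this minimum $\mathcal E_j$, with $\mathcal E_{-1}=0$. Testing the indicator of $\partial$ gives $\mathcal E_j\le2\varepsilon n$.

Changing $f_j(v_j)$ from $0$ to $x$ changes the energy by $x^2(h_{v_j}+\kappa_{v_j})-2xI_j$. The resulting function is a competitor for $\mathcal E_{j-1}$. Optimizing over $x$ gives

$$
\mathcal E_j-\mathcal E_{j-1}\ge\frac{I_j^2}{h_{v_j}+\kappa_{v_j}}=\frac{\varepsilon^2}{z_j^2}.
$$

Along every possible path, therefore, $\sum_{i<j}z_i^{-2}\le2n/\varepsilon=L^3$. Hölder's inequality yields $\sum_{i<j}z_i\ge(j/L)^{3/2}$.

The probability that $N_v\ge j$ is an average of the products $\prod_{i<j}(1-z_i)$, over paths generated by conditioning each step to avoid $\partial$. Thus

$$
\mathbb P(N_v\ge j)\le e^{-(j/L)^{3/2}},\qquad \mathbb EN_v\le\Gamma(5/3)L\le L.
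$$

**Step 2: symmetric weights.** Write $a\not\sim b$ if $a$ and $b$ lie in different components of $\mathcal T'-\partial$. In that case, let $v\partial$ be the edge that attaches the component of $a$ to $\partial$, and replace it by $ab$. This is a bijection onto spanning trees with a marked vertex $v$ and a marked original edge on its path to $\partial$. Comparing weights gives

$$
\sum_{a\ne b}h_{ab}\,\mathbb P(a\not\sim b)=\sum_v\kappa_v\,\mathbb EN_v\le2\varepsilon nL .
$$

Let $\mathcal T$ be the random spanning tree of the original network. Any fixed path of original edges is at least as likely to lie in $\mathcal T$ as in $\mathcal T'$. This follows by applying (F3) to its edges in turn, contracting the earlier ones.

A tree contains only one path between two vertices, so we may sum over all paths of length at most $y$. This gives

$$
\mathbb P\big(\mathrm{dist}_{\mathcal T}(a,b)>y\big)\le\mathbb P(a\not\sim b)+\mathbb P(N_a+N_b>y).
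$$

Choose $(a,b)$ independently with probability $h_{ab}/n$, and let $D=\mathrm{dist}_{\mathcal T}(a,b)$. Then

$$
\mathbb P(D>y)\le2\varepsilon L+2L/y=6(n/y^2)^{1/3}.
$$

Integrating against $y^{-1/2}dy$ over $y\ge2\sqrt n$ gives $\mathbb E\sqrt{1+D}\lesssim n^{1/4}$. For every root, the random $o$-tree with weights $h$ is an orientation of $\mathcal T$. Hence $\sum_oF_o(h)\lesssim n^{1/4}\|h\|_1$.

**Step 3: perturbation.** Fix $o$, write $q=q^o$, and put $\Delta_a=\sum_b|q_{ab}-h_{ab}|$. Couple the continuous-time chains with rates $q$ and $h$ so that, while both are at $a$, they separate at rate $\Delta_a$.

Let $g(b,a)$ be the expected time that the $h$-chain from $b$ spends at $a$ before reaching $o$. Started at $b$, the chains separate before reaching $o$ with probability at most $\sum_{a\ne o}g(b,a)\Delta_a$. Since $g$ and $h$ are symmetric,

$$
\sum_{b\ne o}h_{ob}\,g(b,a)=\sum_{b\ne o}g(a,b)\,h_{bo}=1,
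$$

where the last sum is the expected number of jumps into $o$ made by the stopped chain.

By (F1) and $1+d\le n$, changing the law of the tree costs at most $\sqrt n\sum_{a\ne o}\Delta_a$. Changing the coefficients $h_{ob}$ to $q_{ob}$ costs at most $\sqrt n\,\Delta_o$. Thus $F_o(q)\le F_o(h)+\sqrt n\,\|q-h\|_1$. Summing over $o$ proves the lemma. $\square$

### A.8 Proof of Lemma 7

Let $a_i(u)$ be the smallest index maximizing $X_{ia}+u_a$. It equals $a$ with probability $p_{ia}(u)$. Define

$$
H_{ab}(u,v)=\sum_ip_{ia}(u)p_{ib}(v),\qquad
Z=\sup_{u,v}\sum_{a,b}\Big|\sum_i\mathbf 1_{a_i(u)=a}\,p_{ib}(v)-H_{ab}(u,v)\Big| .
$$

Define $a_i'(v)$ in the same way from an independent copy of $\mathbf X$. Jensen's inequality and symmetrization, with independent uniform signs $\xi_i$, give

$$
\mathbb EZ\le2\,\mathbb E\sup_{u,v}\ \max_{\eta\in\{\pm1\}^{r\times r}}\ \sum_i\xi_i\,\eta_{a_i(u),\,a_i'(v)} .
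$$

The labeling $(a_i(u))_i$ is an optimal assignment for its own vector of counts. Almost surely, that optimum is unique for every count vector. So at most $(m+1)^r$ labelings occur as $u$ varies, and the supremum runs over at most $V=2^{r^2}(m+1)^{2r}$ sign vectors. The sub-Gaussian maximal inequality gives $\mathbb EZ\le2\sqrt{2m\log V}$, which is the stated bound.

If $u$ has positive slacks, then $a_i(u)=\pi(i)$ for all $i$. Consequently $\|Q(v)-H(u,v)\|_1\le Z$ for every $v$. Take $u=u^*$ and $h=H(u,u)$. This matrix is symmetric, with positive entries summing to $m$.

If $v$ also has positive slacks, the identity $H(u,v)=H(v,u)^\top$ gives

$$
\|Q(v)-h\|_1\le\|Q(v)-H(u,v)\|_1+\|H(v,u)-Q(u)\|_1+\|Q(u)-H(u,u)\|_1\le3Z.\qquad\square
$$
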